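# Is Reusing a Batch Free for DP-SGD?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several adaptively chosen Gaussian queries have the same worst-case privacy curve as one Gaussian query with pooled noise. This suggests that several noisy gradient steps on one batch can be accounted as a single step of differentially private stochastic gradient descent (DP-SGD). We show that this fails for fixed-size batches under replace adjacency: reusing a batch strictly increases the Rényi DP parameter at every order, sampling rate and noise level. We then determine the price. For clipped gradients and orders $\alpha\ge2$, any amount of reuse costs at most a factor $2^{2/3}$, and this constant is optimal. Over many rounds with a small sampling rate, the true privacy curve converges to a Gaussian curve strictly better than the one certified by lossless accountants. Its parameter is the value of a stochastic control problem, which we solve in closed form for scalar queries. For large noise, reuse erases exactly two thirds of the gap in Rényi divergence between Rényi and lossless accountants.

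## 1 Introduction

Private training algorithms often query a batch more than once. Sharpness-aware minimization, for example, computes a noisy gradient, moves, and computes a second noisy gradient on the same batch [PKCL23]. A standard way to account for several Gaussian queries on one sample is to merge them: $k$ queries with noise multiplier $\sigma\sqrt k$ count as one query with noise multiplier $\sigma$ [MAE+18]. Merging is valid for queries fixed in advance, by concatenation. For adaptive queries it is supported by the composition theorem of Gaussian DP [DRS22].

Bok [Bok26] recently showed that, for fixed-size batches under replace adjacency, a Rényi accountant can outperform the "lossless" accountants based on hockey-stick divergences. That analysis involves *three* batches, which contain the target record, its replacement, or neither. It optimizes over the triangle formed by the three query values. Gaussian DP, however, compares only two inputs at a time, and an analyst who queries a batch again can reshape the triangle after seeing the first answer. We therefore ask: are adaptive Gaussian queries still one Gaussian query after subsampling, and if not, what does reuse cost?

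### 1.1 Our contributions

They are not. Two vector-valued queries on a batch always leak strictly more than the merged query, while any number of queries leaks strictly less than lossless accountants charge (Theorem 1). In particular, the bounds of [BEBP24, Bok26], which were proved for a fresh batch at every step, cannot be combined with merging.

We quantify the effect in three ways.

- **A sharp factor.** For clipped gradients and $\alpha\geq2$, the Rényi DP parameter with reuse is at most $2^{2/3}$ times that of the sampled Gaussian mechanism with doubled sensitivity. This holds for every sampling rate, noise level, dimension and number of steps, and the constant is optimal (Theorem 3).
- **The limiting privacy curve.** We identify the true limit over many rounds (Theorem 4). With unlimited reuse, its parameter has a closed form for scalar queries and is given by a one-dimensional parabolic equation for general queries (Theorem 2). For clipped gradients the closed form is accurate to 5% when $\sigma\ge2$.
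- **A two-thirds law.** At every order and sampling rate, as $\sigma\to\infty$, reuse moves the Rényi divergence two thirds of the way from the bound of [Bok26] to that of the lossless dominating pair (Theorem 5).

For scalar queries the worst-case analyst is simple. The two candidate records take the values $+1$ and $-1$, and all other records copy whichever candidate currently looks less likely.

### 1.2 Related work

**Accounting for fixed-size batches.** Wang, Balle and Kasiviswanathan [WBK19] bound the Rényi DP of any subsampled mechanism. They introduced the ternary $\chi^2$-divergence that we maximize below. Dong, Roth and Su [DRS22] give a subsampling theorem and a central limit theorem for trade-off functions; see also [BBG18, ZDW22]. These general results cover reused batches and are, to our knowledge, the best previous guarantees for them. Lebeda et al. [LRKS25] observed that the resulting lossless accountant does not always beat a Rényi accountant. The sharper bounds of [BEBP24, Bok26], which are closest to our work, use a fixed triangle.

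**Adaptivity.** Without subsampling, adaptivity is free for Gaussian mechanisms [DRS22, ST22]. Reuse is also free for Poisson sampling under add/remove adjacency, since only two batches are compared [ZDW22, Theorem 11]. For exponential mechanisms, adaptivity has a cost, which [DDR20] describe by a dynamic program.

**Stochastic control.** We use the classical verification method. Our scalar problem reduces to a bang-bang drift control of the kind studied by Beneš [Ben74]. Its optimal log-likelihood ratios form a rank-based diffusion in the sense of [FIKP13].

### 1.3 Notations

We write $N$ for a standard normal variable, with density $\phi$ and distribution function $\Phi$, and $x_\pm=\max\{\pm x,0\}$. For $\alpha>1$ and $\gamma\ge0$,
$$D_\alpha(P\|Q)=\tfrac1{\alpha-1}\log\int\big(\tfrac{dP}{dQ}\big)^\alpha dQ,\qquad H_\gamma(P\|Q)=\int\big(\tfrac{dP}{dQ}-\gamma\big)_+dQ.$$
Throughout, $p\in(0,1)$ is the sampling rate, and
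$$q=1-p,\qquad \Delta=2/\sigma,\qquad \tau=\Delta^2.$$
The process $G_t$ is a standard exponential Brownian martingale, so $\log G_t\sim\mathcal N(-t/2,t)$. We write $G=G_\tau$.

## 2 Preliminaries

### 2.1 DP-SGD with reused batches

Datasets consist of $n$ records from a universe with at least three elements. Two datasets are adjacent if they differ in one entry.

**Definition 1.** A *round with $k$ queries* samples a uniformly random batch of $pn$ records without replacement. For $j=1,\dots,k$, it releases $g_j(\text{batch})+\mathcal N(0,k\sigma^2I_d)$. The analyst chooses $g_j$ measurably from all earlier releases, within one of the following classes.

- *Scalar* (s): $d=1$ and $g_j=\sum_{\zeta\in\text{batch}}\varphi_j(\zeta)$, with $|\varphi_j|\le1$.
- *Clipped* (c): $d\ge2$ and $g_j=\sum_{\zeta\in\text{batch}}\varphi_j(\zeta)$, with $\|\varphi_j\|\le1$.
- *General* (g): $d\ge2$, and replacing one record changes $g_j$ by at most $2$ in norm.

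The clipped class is DP-SGD with $k$ steps per batch and clipping norm $1$. We use the usual threat model of adaptive composition: all iterates are released, and the loss may depend on earlier iterates. Our upper bounds also apply to the last iterate.

Let $\rho_k$ be the supremum, over analysts and adjacent datasets, of $D_\alpha$ between the outputs of one round. Put $\rho_\infty=\sup_k\rho_k$. A superscript indicates the class when needed. The merging rule asserts that $\rho_k=\rho_1$.

### 2.2 Lossless accountants

**Fact 1** ([DRS22]). For an adaptive composition of Gaussian mechanisms with sensitivity-to-noise ratios at most $\mu_j$, the outputs on adjacent inputs satisfy $H_\gamma\le\mathbb E(G_t-\gamma)_+$ for all $\gamma\geq0$, where $t=\sum_j\mu_j^2$.

**Fact 2** ([DRS22]; [ZDW22, Corollary 32]). There is a pair $(\widetilde P,\widetilde Q)$ with
$$H_\gamma(\widetilde P\|\widetilde Q)=H_\gamma(\widetilde Q\|\widetilde P)=\mathbb E(q+pG-\gamma)_+\qquad(\gamma\ge1).$$
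For every $k$, it dominates one round in all hockey-stick divergences.

Lossless accountants compose this pair, so their guarantee does not depend on $k$. We write
$$\widetilde\rho=D_\alpha(\widetilde P\|\widetilde Q),\qquad \widetilde\lambda=2\,\mathbb E(G-1)_+^2=2\big(e^\tau\Phi(\tfrac{3\Delta}2)+3\Phi(-\tfrac\Delta2)-2\big).$$

## 3 Worst-case distributions for a reused batch

Let $\mathcal T$ be the compact set of pairs $(a,b)\in\mathbb R^d\times\mathbb R^d$ for which $\{0,a,b\}$ lies in an interval of length $1$ (scalar), a ball of diameter $1$ (clipped), or a set of diameter $1$ (general).

Let $W$ be a $d$-dimensional Brownian motion under $\mathbb P$. A *control* is a progressively measurable process $(a_t,b_t)\in\mathcal T$ on $[0,\tau]$. It defines martingales
$$dX_t=X_t\langle a_t,dW_t\rangle,\qquad dY_t=Y_t\langle b_t,dW_t\rangle,\qquad X_0=Y_0=1.$$
Write $X=X_\tau$, $Y=Y_\tau$ and $h=\tau/k$. A control is *$k$-step* if, on each interval $[jh,(j+1)h)$, it is constant in time and determined by $W_h,\dots,W_{jh}$.

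**Lemma 1.** For every analyst and adjacent datasets, there is side information, with the same law under both datasets, given which one round is equivalent to the pair
$$P=(q+pX)\,\mathbb P,\qquad Q=(q+pY)\,\mathbb P\tag{1}$$
for some $k$-step control. Conversely, one fixed pair of adjacent datasets realizes (1) for every $k$-step control. Consequently,
$$e^{(\alpha-1)\rho_k}=\sup_{k\text{-step}}\mathbb E\,\Psi(X,Y),\qquad \Psi(x,y)=(q+px)^\alpha(q+py)^{1-\alpha}.\tag{2}$$

See Appendix A.1 for the proof. For $k=1$ this is the mixture decomposition of [WBK19, BEBP24], and $\rho_1^{\rm g}$ is exactly the bound of [Bok26]. By Rényi composition [Mir17] and the converse in Lemma 1, the exact Rényi DP parameter of $T$ rounds is $T\rho_k$.

## 4 Rényi accountant for reused batches

### 4.1 Characterization of the Rényi DP parameter

**Theorem 1.** For clipped or general queries, and all $\alpha>1$, $p\in(0,1)$, $\sigma>0$ and $k\ge2$,
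$$\rho_1<\rho_k\le\rho_\infty<\widetilde\rho.$$

The proof is in Appendix A.3. For small $p$, the size of these gaps is governed by
$$\lambda_k=\sup_{k\text{-step}}\mathbb E(X-Y)^2,\qquad \lambda_\infty=\sup_k\lambda_k.$$
Each $\lambda_k$ is given by a one-dimensional recursion, and $\lambda_k\to\lambda_\infty$ (Appendix A.2).

**Proposition 1.** For each class and $k\le\infty$,
$$\rho_k=\tfrac\alpha2\lambda_kp^2+O_{\alpha,\sigma}(p^3).\tag{3}$$
If $\alpha\ge2$ and $r(u)=(1+u)^\alpha-1-\alpha u-\binom\alpha2u^2$, then for every $p$,
$$e^{(\alpha-1)\rho_k}-1\le\binom\alpha2p^2\lambda_k+\mathbb E\,r\big(p(G-1)_+\big).\tag{4}$$
Moreover, $\lambda_\infty<\widetilde\lambda$ and $\lambda_1^{\rm s}=\lambda_1^{\rm c}=e^\tau-1$.

The proof is in Appendix A.4. For comparison, $\lambda_1^{\rm g}=2(e^\tau-e^{\tau/2})$ is the coefficient in [BEBP24, Bok26].

**Theorem 2.**

(a) For scalar queries, $\lambda_\infty^{\rm s}=\Lambda(\tau)$, where
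$$\Lambda(\tau)=\tfrac32e^{\tau}\Phi\big(\tfrac{3\Delta}2\big)+\tfrac{5+\tau}2\,\Phi\big(-\tfrac\Delta2\big)-\Delta\,\phi\big(\tfrac\Delta2\big)-2.$$

(b) For general queries, $\lambda_\infty^{\rm g}=U(0,\tau)$, where $U$ is the unique solution with $|U|+|U_z|=O(e^{|z|})$ of
$$U_t=\tfrac12\big(U_{zz}+\max\{U,|U_z|\}\big),\qquad U(z,0)=2\cosh z-2.$$

(c) For clipped queries,
$$\Lambda(\tau)\le\lambda_\infty^{\rm c}\le\min\Big\{\Lambda(\tau)+\tfrac{\tau}{48}\Lambda(\tau)^2,\ \ 2^{2/3}(e^\tau-1)\Big\},$$
and $e^{-\tau}\lambda_\infty^{\rm c}\to2^{2/3}$ as $\sigma\to0$.

*Proof sketch.* Since $(x-y)^2$ is homogeneous, the state reduces to $\log(X_t/Y_t)$. For scalar queries it is optimal to move only the larger of $X_t$ and $Y_t$, and the resulting equation is solved by reflection. For clipped queries, the ball constraint makes $e^{-t}(X_t^3+Y_t^3)^{2/3}$ a supermartingale. Thin inscribed triangles make it nearly a martingale. The full proof is in Appendix A.5.

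### 4.2 A sharp bound for all sampling rates

Define
$$\rho_*=\tfrac1{\alpha-1}\log\mathbb E(q+pG)^\alpha.$$
This is the Rényi DP parameter of the Poisson-sampled Gaussian mechanism with noise multiplier $\sigma/2$ [MTZ19], which standard libraries compute. The constant control $(e_1,0)$ attains it, so $\rho_*\le\rho_1$.

**Theorem 3.** Let $c=\frac32$, $2^{2/3}$ and $2$ for scalar, clipped and general queries, respectively. For all $\alpha\ge2$, $p\in(0,1)$ and $\sigma>0$,
$$e^{(\alpha-1)\rho_\infty}-1\le c\,\big(e^{(\alpha-1)\rho_*}-1\big).\tag{5}$$
For each such $\alpha$, $\sup_{p,\sigma}\rho_\infty/\rho_*=c$. For scalar and clipped queries, also $\sup_{p,\sigma}\rho_\infty/\rho_1=c$.

The proof is in Appendix A.6. The conversion of [BBG+20] now gives our accountant.

**Corollary 1.** Let $\alpha\ge2$ and $\delta\in(0,1)$. Let $\beta$ be at least the smaller of the right sides of (4), with $k=\infty$, and (5). Then $T$ rounds, with any number of queries in each, are $(\varepsilon,\delta)$-DP for
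$$\varepsilon=\frac{T\log(1+\beta)-\log(\alpha\delta)}{\alpha-1}+\log\Big(1-\frac1\alpha\Big).$$

## 5 Numerical comparisons

The table evaluates our closed forms for the coefficient in (3). Its two-step column uses the scalar control that starts with $(1,0)$ and then moves the larger of $X_h$ and $Y_h$. With $h=\tau/2$, orthogonality of martingale increments gives
$$\lambda_2\ge(e^h-1)\big(1+\mathbb E\max\{G_h,1\}^2\big)=(e^h-1)\Big(1+e^h\Phi\big(\tfrac{3\sqrt h}2\big)+\Phi\big(\tfrac{\sqrt h}2\big)\Big).$$

| $\sigma$ | No reuse, $\lambda_1^{\rm c}$ | [BEBP24, Bok26] | Two steps, lower bound | Unlimited reuse, $\lambda_\infty^{\rm c}$ | Lossless, $\widetilde\lambda$ |
|---|---|---|---|---|---|
| 1 | 53.6 | 94.4 | 57.7 | 80.0 to 85.1 | 106 |
| 2 | 1.72 | 2.14 | 1.98 | 2.38 to 2.50 | 2.92 |
| 3 | 0.560 | 0.622 | 0.633 | 0.722 to 0.727 | 0.841 |
| 4 | 0.284 | 0.302 | 0.315 | 0.350 | 0.394 |
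| 8 | 0.0645 | 0.0655 | 0.0685 | 0.0725 | 0.0773 |

In the last three rows, two steps per batch already exceed the fresh-batch bounds once $p$ is small.

For a finite example, take clipped queries with $\sigma=3$, $p=0.01$, $T=64000$ and $\delta=10^{-8}$. With $\alpha=4$, Theorem 2(c) and (4) allow $\beta=4.42\times10^{-4}$. Corollary 1 then gives $\varepsilon\le14.83$ under unlimited reuse. For these parameters, [Bok26, Table 5] reports $15.08$ for the lossless accountant and $13.26$ for the fresh-batch Rényi accountant. Our figure includes the loss from converting Rényi DP to $(\varepsilon,\delta)$-DP; the limit theorem below involves no such loss.

## 6 Asymptotic comparisons

### 6.1 Many rounds

Let $\delta_T(\varepsilon)$ be the smallest $\delta$ for which $T$ rounds with $k$ queries are $(\varepsilon,\delta)$-DP against every analyst. When $k=\infty$, any finite number of queries is allowed.

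**Theorem 4.** Fix a class, $\sigma$ and $k\le\infty$. If $T\to\infty$ and $Tp^2\to\nu\in(0,\infty)$, then
$$\delta_T(\varepsilon)\to\Phi\Big(-\frac\varepsilon\mu+\frac\mu2\Big)-e^\varepsilon\,\Phi\Big(-\frac\varepsilon\mu-\frac\mu2\Big),\qquad \mu^2=\nu\lambda_k.$$

See Appendix A.7 for the proof. Lossless accountants converge to the same expression with $\mu^2=\nu\widetilde\lambda$ [DRS22]. Since $\lambda_\infty<\widetilde\lambda$, Theorem 4 strictly improves that limit for every $\sigma$ and $\varepsilon$. It describes the mechanism itself, so it cannot be improved further.

### 6.2 Large noise

**Theorem 5.** Let $s_k=k^{-3/2}\sum_{j=0}^{k-1}\sqrt j$ and $s_\infty=2/3$. For each class, $\alpha>1$ and $p\in(0,1)$, uniformly in $k\le\infty$ as $\Delta\to0$,
$$\rho_k=\frac{\alpha p^2}2\Big(\Delta^2+s_k\,q\sqrt{2/\pi}\,\Delta^3\Big)+O_{\alpha,p}(\Delta^4).$$
The same expansion holds for $\widetilde\rho$ with $s_k$ replaced by $1$. In particular,
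$$\lim_{\sigma\to\infty}\frac{\rho_\infty-\rho_1}{\widetilde\rho-\rho_1}=\frac23.$$

See Appendix A.8 for the proof. Since $s_1=0<s_2$, we have $\rho_2^{\rm s}>\rho_1^{\rm g}$ for large $\sigma$, at every order and sampling rate.

## 7 Discussion

A single Gaussian query and an adaptive sequence of Gaussian queries share a privacy curve, yet they behave differently under repeated subsampling. The advantage of Rényi accountants found in [Bok26] thus depends partly on querying each batch once, although part of it always survives.

Several questions remain. For clipped queries we have a recursion and close bounds for $\lambda_\infty^{\rm c}$, but no closed form. We do not know whether (5) extends to $1<\alpha<2$. Finally, training that shuffles the data once and then runs several epochs reuses every batch, and it would be useful to know the cost of adaptivity there.

## A Deferred details for proofs

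### A.1 Proof of Lemma 1

Let $i^*$ be the differing index. Draw a uniform batch from the other $n-1$ indices, and a uniform index $i$ in that batch. These two draws are the side information. Now replace $i$ by $i^*$ with probability $p$. The resulting batch is uniform.

Given the side information, there are three pairwise adjacent batches: the unmodified one, and the modified one under each dataset. Let $g^0,g^1,g^2$ be the values of the current query on them. Then
$$(a,b)=\tfrac12(g^1-g^0,\ g^2-g^0)\in\mathcal T.$$
Subtract $g^0$ from the answer and multiply by $h/2$. On the three batches, the result has law $\mathcal N(0,hI)$, $\mathcal N(ha,hI)$ and $\mathcal N(hb,hI)$, respectively. Identify it with an increment of $W$. The three transcripts then have densities $1,X,Y$, which gives (1).

For the converse, take $n-1$ copies of a record $\zeta_0$, together with either $\zeta$ or $\zeta'$. Use a sum query whose values at $\zeta_0,\zeta,\zeta'$ are a suitable translate of $0,2a,2b$, and treat every other record as $\zeta_0$. The side information is then irrelevant. Data processing gives (2). ∎

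### A.2 Preliminary calculations

**Moments.** Controls are bounded, so every moment $\mathbb EX_t^uY_t^v$ with $u,v\in\mathbb R$ is bounded uniformly over controls and $t\le\tau$. This justifies the limits below and makes all stochastic integrals true martingales. Also, $\mathbb EX_t^2$, $\mathbb EY_t^2$ and $\mathbb EX_tY_t$ are at most $e^t$.

**Triangles.** Write $A=\|a\|^2$, $B=\|b\|^2$ and $C=\|a-b\|^2$, all at most $1$. For $x\ge y\ge0$ we have $xa-yb=(x-y)a+y(a-b)$. By symmetry,
$$\|xa-yb\|\le\max\{x,y\}\qquad(x,y\ge0).\tag{6}$$
Equality holds for the *leader rule*, which takes $(a,b)=(e_1,0)$ if $x\ge y$ and $(0,-e_1)$ otherwise.

**Hockey-stick bounds.** For step controls, Fact 1 bounds both $\mathbb E(X-uY)_+$ and $\mathbb E(X-u)_+$ by $\mathbb E(G-u)_+$. As in [BBG18], for $\gamma>0$, $s\ge0$ and $u=\gamma+s$, convexity gives
$$\mathbb E(X-\gamma Y-s)_+\le\tfrac\gamma u\,\mathbb E(X-uY)_++\tfrac su\,\mathbb E(X-u)_+\le\mathbb E(G-u)_+.\tag{7}$$
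The same holds with $X$ and $Y$ exchanged. Taylor's formula for $x^\alpha$ at $x=1$ gives
$$e^{(\alpha-1)D_\alpha(P\|Q)}-1=\alpha(\alpha-1)\int_1^\infty\big[\gamma^{\alpha-2}H_\gamma(P\|Q)+\gamma^{-\alpha-1}H_\gamma(Q\|P)\big]d\gamma.\tag{8}$$

**From steps to continuous time.** Consider the processes $f(W_{t_1},\dots,W_{t_l})\mathbf 1_{(s,s']}$, with $f$ bounded and continuous and all $t_i\le s$. They span a dense subspace of the progressively measurable processes in $L^2(dt\otimes\mathbb P)$.

Given such an approximation of a control, round the $t_i$ down and $s,s'$ up to the grid. Then apply a Borel nearest-point map onto $\mathcal T$, which at most doubles the error. This shows that every control is an $L^2$ limit of $k$-step controls as $k\to\infty$. The corresponding $(\log X,\log Y)$ converge in $L^2$, so
$$\lambda_\infty=\lim_k\lambda_k=\sup_{\text{all controls}}\mathbb E(X-Y)^2.$$

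**Reduction to one dimension.** Put $Z_t=\log(X_t/Y_t)$. Then $(X-Y)^2=XY\,U_0(Z_\tau)$, where $U_0(z)=2\cosh z-2$. Backward induction and a Gaussian change of measure give $\lambda_k=U_k(0)$, with
$$U_{j+1}(z)=\max_{(a,b)\in\mathcal T}e^{h\langle a,b\rangle}\,\mathbb E\,U_j\big(z+\tfrac h2(A-B)+\sqrt{hC}\,N\big).$$
In continuous time, Itô's formula shows that $X_sY_sU(Z_s,\tau-s)$ has drift
$$\tfrac12X_sY_s\,\big(\kappa_1A+\kappa_2B+\kappa_3C-2U_t\big),\tag{9}$$
where
$$\kappa_1=U+U_z,\qquad \kappa_2=U-U_z,\qquad \kappa_3=U_{zz}-U.$$
If $a-b=e_1$, then $dZ=dW^1-\frac12(A-B)\,dt$. A one-dimensional equation with unit diffusion and bounded Borel drift has a strong solution [Zvo74]. Hence every Borel feedback rule in $(Z_t,t)$ with $a-b=e_1$ defines a control.

### A.3 Proof of Theorem 1

**Reuse is strictly worse.** Let $(a,b)$ attain $\rho_1$. Since $\rho_1>0$, we have $a\ne b$. If $0,a,b$ are distinct and collinear, move the middle point slightly in a perpendicular direction. The triangle remains feasible. Its divergence does not decrease, because projection onto the line recovers the original experiment. We may therefore assume that $a=0$, or $b=0$, or $a$ and $b$ are linearly independent.

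The constant control $(a,b)$ is $k$-step and attains $\rho_1$. We improve its last step. Let
$$\Psi_{a,b}(x,y)=\mathbb E\Psi(xX',yY'),$$
where $X',Y'$ are the factors produced by $(a,b)$ over time $h$. By continuity, it suffices to find a point in the support of $(X_{\tau-h},Y_{\tau-h})$ at which another triangle does strictly better.

- *Suppose $b=0$, or the vectors are independent and $B<1$.* Every point $(x,1)$ is in the support. As $x\to0$, $\Psi_{a,b}(x,1)\to q^\alpha\mathbb E(q+pY')^{1-\alpha}$. By strict convexity this is strictly increasing in $B$, so $(0,e_1)$ does better for small $x$.
- *Suppose $a=0$, or the vectors are independent and $A<1$.* The same argument at $(1,y)$, with $y\to0$, shows that $(e_1,0)$ does better.
- *Otherwise the vectors are independent and $A=B=1$.* The support is the whole quadrant, and $\langle a,b\rangle\ge1/2$. For small $y$,
$$\lim_{x\to\infty}\frac{\Psi_{a,b}(x,y)}{(px)^\alpha}=q^{1-\alpha}\,\mathbb E[X'^\alpha]\Big(1-(\alpha-1)\tfrac pq\,e^{\alpha h\langle a,b\rangle}y+O(y^2)\Big).$$
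Thus $(a,0)$ does better for some small $y$ and large $x$.

**The lossless bound is not reached.** Suppose $\rho_\infty\geq\widetilde\rho$. Take step controls approaching $\rho_\infty$, and pass to a weak limit of $(\log X,\log Y)$. The limit satisfies $X,Y>0$, $\mathbb EX=\mathbb EY=1$, and the hockey-stick bounds above. Its pair (1) has divergence $\rho_\infty$.

For $\gamma>1$, put $s=q(\gamma-1)/p$ and $u=\gamma+s$. Then
$$H_\gamma(P\|Q)=p\,\mathbb E(X-\gamma Y-s)_+,\qquad H_\gamma(\widetilde P\|\widetilde Q)=p\,\mathbb E(G-u)_+.$$
By (8) and continuity, both inequalities in (7) must be equalities for every $u>1$. The same holds with $X$ and $Y$ exchanged.

Equality in the first inequality means that $X/Y-u$ and $X-u$ almost surely do not have opposite signs. Taking all rational $u>1$ shows that $Y=1$ on $\{X>Y\}$. Likewise, $X=1$ on $\{Y>X\}$.

Equality in the second gives $\mathbb E(X-uY)_+=\mathbb E(G-u)_+$. Comparing values and right derivatives at $u=1$, we get
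$$\mathbb E[X;X>Y]=\Phi(\Delta/2),\qquad \mathbb E[Y;X>Y]=\Phi(-\Delta/2).$$
Exchanging $X$ and $Y$ gives $\mathbb E[X;Y>X]=\Phi(-\Delta/2)$. Hence $\mathbb E[X;X=Y]=0$, so $X\ne Y$ almost surely. It follows that $\min\{X,Y\}=1$ and $\max\{X,Y\}>1$, which contradicts $\mathbb E(X+Y)=2$. ∎

### A.4 Proof of Proposition 1

**Expansion.** At $p=0$, the first derivative of $\Psi(X,Y)$ in $p$ has mean zero, and the second equals $\alpha(\alpha-1)(X-Y)^2$. For $p\le1/2$, the third is bounded by a polynomial in $X,Y$. Taylor's theorem therefore gives (3), uniformly over controls.

**Finite bound.** Let $f(u)=(1+u)_+^\alpha$. For fixed $u$, the map $y\mapsto yf(u/y)$ is convex, so
$$\Psi(x,y)=(q+py)\,f\Big(\frac{p(x-y)}{q+py}\Big)\le q\,f\big(p(x-y)\big)+p\,y\,f\big(p(x/y-1)\big).$$
Since $\alpha\ge2$, we have $f''\le f''(0)$ almost everywhere on the negative axis. Hence
$$f(u)\le1+\alpha u+\tbinom\alpha2u^2+r(u_+).$$
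Moreover, $r(u_+)=\int_0^\infty r''(s)(u-s)_+\,ds$ with $r''\ge0$. Applying (7) with $\gamma=1$ shows that $\mathbb Ef(p(X-Y))-1$ is at most the right side of (4).

By Fact 1 and convexity, $\mathbb E[Yf(p(X/Y-1))]\le\mathbb Ef(p(G-1))$. The latter is $\mathbb Ef(p(X-Y))$ for the control $(e_1,0)$, so it obeys the same bound. This proves (4).

**The inequality $\lambda_\infty<\widetilde\lambda$.** We have
$$\mathbb E(X-Y)^2=2\int_0^\infty\big[\mathbb E(X-Y-s)_++\mathbb E(Y-X-s)_+\big]ds.$$
By (7) with $\gamma=1$, this is at most $\widetilde\lambda$. Equality for a weak limit would force equality in (7) for all $u>1$, in both directions. Appendix A.3 shows that this is impossible.

**One query.** The control $(e_1,0)$ has value $e^\tau-1$. For the upper bound, give each of the three points its own new orthogonal coordinate, so that all three lie on a sphere of diameter $1$. The old $X,Y$ are conditional expectations of the new ones, so $\mathbb E(X-Y)^2$ does not decrease.

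Put the first point at the origin, and let $e$ be its antipode. Then $\|e\|=1$, $A=\langle a,e\rangle$ and $B=\langle b,e\rangle$. For $G=\exp(\langle e,W_\tau\rangle-\tau/2)$,
$$\mathbb E(X-1)(X-G)=e^{\tau A}-e^{\tau\langle a,e\rangle}=0,$$
and likewise for $Y$. Thus $X$ and $Y$ lie on the sphere in $L^2$ with diameter $[1,G]$. Hence $\mathbb E(X-Y)^2\le\mathbb E(G-1)^2=e^\tau-1$. ∎

### A.5 Proof of Theorem 2

**Part (a).** Define the $C^2$ function
$$F(z)=\begin{cases}e^z+e^{-z}-2,&z\ge0,\\ z+\frac12(e^{-2z}-1),&z<0,\end{cases}$$
and set $U(z,t)=\mathbb EF(|z|+t/2+\sqrt t\,N)$.

For $z>0$, we have $F'(-z)=-e^zF'(z)$. The density of $\mathcal N(t/2,t)$ at $-z$ is $e^{-z}$ times its density at $z$. Hence $U_z(0+,t)=0$, and $U$ is $C^2$ in $z$ on the whole line. By symmetry it suffices to consider $z\ge0$, where
$$2U_t=U_{zz}+U_z=\kappa_1+\kappa_3.$$

On both pieces of $F$, direct differentiation gives
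$$F\ge0,\qquad F''-F\ge2,\qquad F''\ge F',\qquad F''+F'\ge2F.$$
These inequalities pass to $U$ on $z\ge0$. In particular $U_{zz}\ge0$, so $U_z\ge0$, and $\kappa_2$ is nonincreasing in $z$. Therefore
$$\kappa_1\ge0,\qquad\kappa_3\ge2,\qquad\kappa_2\le\min\{\kappa_1,\ \kappa_3,\ U(0,t)\}.\tag{10}$$

If $\kappa_2\le0$, the drift (9) is nonpositive for every triangle. If $\kappa_2>0$, we use that three points in a unit interval satisfy $A+B+C\le2$:
$$\kappa_1A+\kappa_2B+\kappa_3C=(\kappa_1-\kappa_2)A+(\kappa_3-\kappa_2)C+\kappa_2(A+B+C)\le\kappa_1+\kappa_3.$$
So the drift is nonpositive for every scalar control, and it vanishes under the leader rule. Since $U(\cdot,0)=U_0$, we conclude that $\lambda^{\rm s}_\infty=U(0,\tau)$.

For $V\sim\mathcal N(\tau/2,\tau)$,
$$\mathbb E[e^{uV};\pm V>0]=e^{u(u+1)\tau/2}\,\Phi\big(\pm(u+\tfrac12)\Delta\big),\qquad \mathbb E[V;V<0]=\tfrac\tau2\Phi(-\tfrac\Delta2)-\Delta\phi(\tfrac\Delta2).$$
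These identities give $U(0,\tau)=\mathbb EF(V)=\Lambda(\tau)$. For later use, differentiation and Mills' inequality yield
$$\Lambda'(t)=\tfrac32e^t\Phi\big(\tfrac{3\sqrt t}2\big)+\tfrac12\Phi\big(-\tfrac{\sqrt t}2\big),\qquad \Lambda''(t)-\Lambda'(t)=\frac{\phi(\sqrt t/2)}{\sqrt t}-\tfrac12\Phi\big(-\tfrac{\sqrt t}2\big)>0.\tag{11}$$
Thus $e^{-t}\Lambda'(t)$ increases to $3/2$.

**Part (b).** The nonlinearity is globally Lipschitz. Picard iteration on Duhamel's formula, in the norm $\sup_ze^{-|z|}(|U|+|U_z|)$, gives a unique solution. Interior parabolic regularity makes it classical for $t>0$.

First allow only the three triangles $(A,B,C)=(1,1,1)$, $(1,0,1)$ and $(0,1,1)$, each placed so that $a-b=e_1$. For them, $\kappa_1A+\kappa_2B+\kappa_3C$ equals $U_{zz}+U$, $U_{zz}+U_z$ and $U_{zz}-U_z$, respectively. So (9) is nonpositive, and it vanishes under the maximizing feedback rule. Applying this with any initial state and horizon gives
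$$U(z,t)=\max\big\{e^z\,\mathbb EX_t^2+e^{-z}\,\mathbb EY_t^2-2\,\mathbb EX_tY_t\big\},$$
where the maximum is over these restricted controls.

Each function $f(z)$ inside the maximum satisfies $f''\ge f\ge0$. At every point, one of them touches $U(\cdot,t)$ from below. Hence $U_{zz}\ge U\ge0$, that is, $\kappa_3\ge0$ and $\kappa_1+\kappa_2\ge0$. For an arbitrary triangle it follows that
$$\kappa_1A+\kappa_2B+\kappa_3C\le(\kappa_1)_++(\kappa_2)_++\kappa_3=2U_t.$$
By (9), no control has value above $U(0,\tau)$, and the feedback rule attains it.

**Part (c), first bounds.** The lower bound holds because scalar triangles are also clipped triangles. For the upper bound, use $U$ from part (a), with $z\ge0$. Only the case $\kappa_2>0$ needs attention.

Let $o$ be the center of a ball of radius $1/2$ containing $0,a,b$. The midpoint of $a$ and $b$ is within $\frac12\sqrt{1-C}$ of $o$, so
$$A+B=\tfrac12C+\tfrac12\|a+b\|^2\le1+\sqrt{1-C}.$$
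By (10),
$$\kappa_1A+\kappa_2B+\kappa_3C-(\kappa_1+\kappa_3)\le\kappa_2\sqrt{1-C}-\kappa_3(1-C)\le\frac{\kappa_2^2}{4\kappa_3}\le\frac{\Lambda(t)^2}8.$$
Integrating (9) gives
$$\lambda_\infty^{\rm c}\le\Lambda(\tau)+\frac1{16}\int_0^\tau e^{\tau-t}\Lambda(t)^2\,dt.$$
By (11), $\Lambda(t)/(e^t-1)$ is increasing. So is $\sinh(t/2)/t$. Hence $\Lambda(t)\le\Lambda(\tau)e^{(t-\tau)/2}t/\tau$, and the last term is at most $\tau\Lambda(\tau)^2/48$.

**Part (c), the constant $2^{2/3}$.** Put
$$R_t=(X_t^3+Y_t^3)^{2/3},\qquad \omega=\frac{X_t^3}{X_t^3+Y_t^3},\qquad u=\omega a+(1-\omega)b.$$
By Itô's formula, the drift of $R_t$ is $R_t$ times
$$2\omega A+2(1-\omega)B-\|u\|^2=2\omega\|a-o\|^2+2(1-\omega)\|b-o\|^2+2\|o\|^2-\|u-2o\|^2.\tag{12}$$
This is at most $1$. With $M_t=\max\{X_t,Y_t\}$, we obtain $\mathbb EM_t^2\le\mathbb ER_t\le2^{2/3}e^t$. For every class, Itô's isometry and (6) give
$$\mathbb E(X_t-Y_t)^2\le\int_0^t\mathbb EM_s^2\,ds.\tag{13}$$
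Thus $\lambda_\infty^{\rm c}\le2^{2/3}(e^\tau-1)$.

For sharpness, fix $0<\eta<1/2$ and take $o=e_1/2$. Let $\xi(s)=\big(\frac12+\sqrt{1/4-s^2}\big)e_1+se_2$, and use the feedback rule
$$a=\xi\big(\eta(1-\omega)\big),\qquad b=\xi(-\eta\omega).$$
It is Lipschitz in $Z_t$, so it defines a control. All three points lie on the sphere of radius $1/2$ about $o$.

The second coordinate of $u$ vanishes. Since $\frac12-\sqrt{1/4-s^2}\le2s^2$, we have $\|u-e_1\|\le2\eta^2\omega(1-\omega)\le\eta^2/2$. So (12) is at least $1-\eta^4/4$. Also $C\ge\eta^2$, so $\langle a,b\rangle\le1-\eta^2/2$. Using $X^2+Y^2\ge R_\tau$,
$$e^{-\tau}\,\mathbb E(X-Y)^2\ge2^{2/3}e^{-\tau\eta^4/4}-2e^{-\tau\eta^2/2}.$$
Take $\eta=\tau^{-1/3}$ and let $\tau\to\infty$. ∎

### A.6 Proof of Theorem 3

**Claim.** For each class, $\lambda_\infty\le\int_0^\tau e^tm(t)\,dt$ for a function $m$ with $m\le c$ everywhere and
$$m(t)\le c-\frac1{4\pi(c-1)}\qquad\text{for }t\le1/9.$$

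For the three classes, the right side exceeds $1.34$, $1.45$ and $1.92$, respectively.

For scalar queries, take $m=e^{-t}\Lambda'$. By (11), $m\le3/2$, and $m\le\frac32\Phi(\frac12)+\frac14<1.29$ on $[0,1/9]$.

For the other classes, $\mathbb EM_t^2\le ce^t$. This was shown above for clipped queries, and it follows from $M_t^2\le X_t^2+Y_t^2$ for general queries. By (13), $\mathbb E(X_t-Y_t)^2\le cte^t$. Cauchy–Schwarz then gives
$$\mathbb EM_t^2=\tfrac12\mathbb E(X_t^2+Y_t^2)+\tfrac12\mathbb E\big[|X_t-Y_t|(X_t+Y_t)\big]\le e^t\big(1+\sqrt{ct}\big).$$
Take $m=\min\{c,1+\sqrt{ct}\}$. On $[0,1/9]$, this is below $1.42$ for clipped queries and $1.48$ for general queries. The claim follows from (13).

**Comparison with $\rho_*$.** Let $\ell\sim\mathcal N(3t/2,t)$, which is the law of $\log G_t$ under the weight $e^{-t}G_t^2$. Put $\psi_t=(q+pe^\ell)^{\alpha-2}$. By Itô's formula,
$$e^{(\alpha-1)\rho_*}-1=\tbinom\alpha2p^2\int_0^\tau e^t\,\mathbb E\psi_t\,dt,$$
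$$\mathbb E\,r\big(p(G-1)_+\big)=\tbinom\alpha2p^2\int_0^\tau e^t\,\mathbb E(\psi_t-1)_+\,dt.$$
By (4) and the claim, it suffices to show that $\mathbb E\theta(\psi_t)\ge m(t)$, where
$$\theta(x)=cx-(x-1)_+=c+(c-1)(x-1)-(1-x)_+.$$

The function $\theta$ is increasing. By convexity, $\psi_t\ge e^{s\ell}$ with $s=p(\alpha-2)\ge0$. Put $v=s\sqrt t$ and $\kappa=3\sqrt t/2$. Since $\mathbb Ee^{s\ell}-1\ge v\kappa+v^2/2$ and $(1-e^{s\ell})_+\le s\ell_-$,
$$\mathbb E\theta(\psi_t)\ge c+(c-1)\big(v\kappa+\tfrac12v^2\big)-v\,\mathbb E(N+\kappa)_-.$$

- If $t\ge1/9$, then $\kappa\ge1/2$, and $\mathbb E(N+\kappa)_-\le\phi(\frac12)-\frac12\Phi(-\frac12)<0.2<(c-1)\kappa$. The right side is at least $c$.
- If $t\le1/9$, use $\mathbb E(N+\kappa)_-\le1/\sqrt{2\pi}$, drop the term $v\kappa$, and minimize over $v$. The right side is at least $c-1/(4\pi(c-1))$.

This proves (5).

**Optimality.** Since $1+cx\le(1+x)^c$ for $x\geq0$, (5) gives $\rho_\infty\le c\rho_*\le c\rho_1$. By (3), $\rho_\infty/\rho_*\to\lambda_\infty/(e^\tau-1)$ as $p\to0$. As $\tau\to\infty$, this ratio tends to $c$. For scalar and clipped queries, use Theorem 2(a) and (c). For general queries, use $\lambda_\infty^{\rm g}\ge2(e^\tau-e^{\tau/2})$. In the first two classes $\lambda_1=e^\tau-1$, so the same limits hold with $\rho_1$ in place of $\rho_*$. ∎

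### A.7 Proof of Theorem 4

We use Lindeberg's replacement method. The function $(x-e^\varepsilon)_+$ is a uniform limit of smooth convex functions $f$ with $f''$ compactly supported in $(0,\infty)$. For each such $f$, there is a constant $K$ such that, for all $x,l>0$,
$$\Big|f(xl)-f(x)-xf'(x)(l-1)-\tfrac12x^2f''(x)(l-1)^2\Big|\le K|l-1|^3.\tag{14}$$
For $l\ge1/2$, this follows from Taylor's theorem, since $y^3f'''(y)$ is bounded. For $l<1/2$, the left side is at most $\int yf''(y)\,dy+\sup_yy^2f''(y)$, while $|l-1|^3\ge1/8$.

**Upper bound.** Reveal the side information of Lemma 1 in every round. The likelihood ratio becomes a product $L_1\cdots L_T$, with each factor of the form $(q+pX)/(q+pY)$. Under the second dataset, conditionally on the past,
$$\mathbb EL_i=1,\qquad \mathbb E(L_i-1)^2\le v:=p^2\lambda_k/q,\qquad \mathbb E|L_i-1|^3=O_\sigma(p^3).$$
Indeed, for the pair (1), $\mathbb E_Q|L-1|^j=p^j\,\mathbb E\big[|X-Y|^j/(q+pY)^{j-1}\big]$.

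Replace $L_T,L_{T-1},\dots,L_1$, in that order, by independent lognormal variables with mean $1$ and variance $v$. Their third absolute central moments are $O_\sigma(p^3)$. By (14) and $f''\ge0$, each replacement decreases the expected value of $f$ by at most $O(p^3)$. Hence
$$\mathbb Ef(L_1\cdots L_T)\le\mathbb Ef\big(G_{T\log(1+v)}\big)+O(Tp^3),$$
uniformly over analysts and datasets. The right side tends to $\mathbb Ef(G_{\nu\lambda_k})$.

**Lower bound.** Repeat one step control in every round, on the datasets from the converse in Lemma 1. The factors are then independent, with variance $p^2(\mathbb E(X-Y)^2+o(1))$. Replacing them by lognormal variables of exactly this variance changes the expectation by $O(Tp^3)$ in absolute value. Now let $\mathbb E(X-Y)^2$ approach $\lambda_k$.

Thus $\delta_T(\varepsilon)\to\mathbb E(G_{\nu\lambda_k}-e^\varepsilon)_+$, which is the stated expression. ∎

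### A.8 Proof of Theorem 5

Assume $\tau\le1$. Implied constants depend only on $\alpha$ and $p$.

Put $v=px/(q+px)$ and $w=py/(q+py)$. By Itô's formula, the drift of $\Psi(X_t,Y_t)$ is $\binom\alpha2\Gamma_t$, where
$$\Gamma=\Psi\,\|va-wb\|^2.$$
Within one step, $(a,b)$ is fixed and the drift of $\Gamma_t$ is $O(\Psi)$. Therefore
$$\mathbb E\Psi(X,Y)-1=\tbinom\alpha2\,h\sum_{j=0}^{k-1}\mathbb E\Gamma_{jh}+O(\tau h).\tag{15}$$
By (6), $\Gamma\le\Psi\max\{v,w\}^2$. Equality holds at grid times when the leader rule is applied at those times.

Expanding about $(1,1)$ gives
$$\Psi\max\{v,w\}^2=p^2\Big[1+\alpha p(x-1)+(1-\alpha)p(y-1)+q\big(x+y-2+|x-y|\big)\Big]+\mathcal R,$$
where $|\mathcal R|$ is at most $(x-1)^2+(y-1)^2$ times a polynomial in $x,y$. The martingales $X_t,Y_t$ have mean $1$ and fourth central moments $O(t^2)$. At a grid time $t$, the expectation of the last display is therefore
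$$p^2\big(1+q\,\mathbb E|X_t-Y_t|\big)+O(t).$$

By Fact 1,
$$\mathbb E|X_t-Y_t|\le\mathbb E|G_t-1|=\sqrt{2t/\pi}+O(t^{3/2}).$$
The leader rule attains equality here too. It has $a-b=e_1$, so $X_t/Y_t$ has the law of $G_t$ under $Y_t\mathbb P$. Substitute into (15), use $h\sum_{j<k}\sqrt{jh}=s_k\Delta^3$, and take logarithms. This proves the expansion uniformly over finite $k$. The case $k=\infty$ follows from $\sup_ks_k=2/3$.

For $\widetilde\rho$, apply (8) and Fact 2, using
$$\gamma^{\alpha-2}+\gamma^{-\alpha-1}=2-3(\gamma-1)+O\big((\gamma-1)^2\gamma^\alpha\big).$$
This gives
$$e^{(\alpha-1)\widetilde\rho}-1=\tbinom\alpha2p^2\big(\widetilde\lambda-p\,\mathbb E(G-1)_+^3\big)+O(\Delta^4).$$
Finally, $\widetilde\lambda=\Delta^2+\sqrt{2/\pi}\,\Delta^3+O(\Delta^4)$ and $\mathbb E(G-1)_+^3=\sqrt{2/\pi}\,\Delta^3+O(\Delta^4)$. Taking logarithms completes the proof. ∎
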